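# Lower Bounds for the Regularizing Coefficient of a Stochastic Discrete-Time PCA Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized adaptive learning rate (GALR) PCA algorithm is Oja's rule with learning rate $\xi/(a\,w^TCw+b|w|^2)$. We ask how small $b$ can be in its sample-by-sample form, where $C$ is replaced by $xx^T$. The samples are independent and Gaussian in dimension $n\ge3$, their covariance is fixed and positive definite with a simple largest eigenvalue, and $\xi\to0$. We prove that the time-averaged angular error tends to zero if and only if $b/(a\xi^2)\to\infty$. Forgetting the initial value requires more. When $n$ exceeds an absolute constant, two runs on the same data merge if $b/a$ is above a constant multiple of $\xi^{2/3}$, and almost surely fail to merge if it is below another such multiple. The same holds for every $n\ge6$, apart from an undecided window $b/a\asymp\xi$. The two constants are explicit, and they coincide when the nonleading eigenvalues are equal.

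## Keywords

GALR PCA Algorithm, DDT Method, Lower Bound, Initial Value, Lyapunov Exponent

## 1. Introduction

Principal component analysis of a data stream is often performed by a rule that stores one vector and updates it after each sample. The prototype is Oja's rule [1], whose convergence rate is now well understood [2] [3]. Its variants are commonly studied through the deterministic discrete time (DDT) system of Zufiria [4], in which the covariance matrix takes the place of the sample.

Lv, Yi and Tan [5] obtained a globally convergent DDT system from the learning rate $\xi/(w^TCw)$. Zhu, Ye and Kuang [6] added a term $b|w|^2$ to the denominator, with the aim of making the algorithm insensitive to its initial value. They proved convergence of the resulting GALR system for $0<\xi<0.8$. Jedra and Shah [7] later analyzed the denominator $|w|^2$ as a form of gradient descent, and Zhou, Liu and Xu [8] studied a related stochastic method. In the stochastic methods of [2] [3] [8], the learning rate does not depend on the current sample.

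For a positive definite covariance, the DDT analysis gives no reason to take $b>0$. We show that its conclusions carry over to the sample-by-sample algorithm only above two thresholds. The data are Gaussian, the covariance is fixed with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$, $n\ge3$, and $\xi\to0$.

The first threshold is $b/a\asymp\xi^2$. At or below this order, the time-averaged error stays above a positive constant (Theorem 1). This includes the choice $b=0$ of [5].

The second threshold decides whether two runs on the same data merge. For $n\ge6$ and $\lambda_2=\dots=\lambda_n$, it is

$$\frac ba\sim\lambda_1\left(\frac{\sqrt{2\pi}}{16}\cdot\frac{(n-5)\lambda_2^2}{\lambda_1(\lambda_1-\lambda_2)}\,\xi\right)^{2/3}.\tag{1}$$

Runs merge above it and fail to merge below it, all the way down to $b=0$. The one exception is the window $b/a\asymp\xi$, which we settle only when $n$ exceeds an absolute constant. For general eigenvalues we determine the threshold up to an explicit factor (Theorem 4). Thus an arbitrarily accurate run can depend on its initial value forever. We know of no earlier lower bound on $b$.

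Several ideas come from the theory of stochastic flows. Le Jan [9] and Baxendale and Harris [10] found that the top Lyapunov exponent of an isotropic gradient flow in dimension $d$ has the sign of $d-4$. This explains our factor $n-5$. Studying the drift of a logarithmic norm goes back to Khasminskii [11]. The passage from exponents to pairs of trajectories follows [12] [13], and was applied to stochastic gradient descent in [14]. The additional difficulties here are the singularity of the update as $b\to0$ and the feedback of the length of $w$ into its direction. We give direct proofs.

## 2. The DDT System, the Stochastic Algorithm and the Drift Method

### 2.1. DDT System

Let $a,b\ge0$, not both zero, and $A=aC+bI$. The system of [6] is

$$w(k+1)=(1-\xi)w(k)+\xi\frac{Cw(k)}{w^T(k)Aw(k)}.$$

If $C$ is positive definite, the variable $A^{1/2}w$ obeys the same system with $A=I$. So all choices of $a,b$ give the same deterministic dynamics up to a linear change of variables.

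### 2.2. Stochastic Algorithm

Replacing $C$ by $x(k)x^T(k)$ gives $w(k+1)=T_{x(k)}w(k)$, where

$$T_xw=(1-\xi)w+\xi\frac{(x^Tw)\,x}{a(x^Tw)^2+b|w|^2}.\tag{2}$$

This rule is related to the GALR system as Oja's rule is to its DDT system. It differs from the online experiments of [6], which store a running covariance matrix.

Throughout, $n\ge3$, $w(0)\ne0$, and the $x(k)$ are independent $N(0,C)$ vectors. The matrix $C$ is fixed, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$ and leading unit eigenvector $v_1$. Limits are taken along a sequence of parameters $(\xi,a,b)$ with $0<\xi\le1/2$ and $\xi\to0$. The parameters are constant within each run.

The sign of an eigenvector is immaterial, so we put

$$\operatorname{dist}(w,\tilde w)=\min_\pm|w\pm\tilde w|/|w|.$$

Consider two runs $w(k),\tilde w(k)$ on the same samples.

- The algorithm *forgets its initial value* if, for every pair of initial vectors, their distance almost surely tends to zero exponentially.
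- It is *sensitive* if there is $r>0$ such that, whenever $\tilde w(0)\ne\pm w(0)$, their distance almost surely exceeds $r$ infinitely often.

### 2.3. Drift Method

The *upper mean* $\langle f\rangle$ of a function $f$ is the infimum of the numbers $c$ for which

$$\sup_k\sum_{j<k}\big(f(w(j))-c\big)$$

is bounded in probability, uniformly for $w(0)$ in compact subsets of $\mathbb R^n\setminus\{0\}$. It is monotone, subadditive and positively homogeneous. For every $w(0)$, almost surely,

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}f(w(j))\le\langle f\rangle.$$

Write $\mathcal DV(w)=EV(T_xw)-V(w)$.

**Lemma 1.** Let $V\ge0$ be continuous. Suppose that the increments of $V(w(k))$ have second moments bounded uniformly in $k$ and locally uniformly in $w(0)$. Then $\langle-\mathcal DV\rangle\le0$.

**Proof.** We have $-\sum_{j<k}\mathcal DV(w(j))\le V(w(0))+M_k$, where $M_k$ is a martingale whose increments have variance at most some $K$. For $c>0$, Kolmogorov's inequality gives

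$$\Pr\Big(\sup_k(|M_k|-ck)>R\Big)\le\sum_{i\ge0}\frac{K2^{i+1}}{(R+c2^i)^2},\tag{3}$$

which tends to zero as $R\to\infty$. □

## 3. The Stochastic GALR PCA Algorithm

### 3.1. Formulation

Put

$$\beta=\frac b{a\lambda_1+b}\in[0,1],\qquad\epsilon=\sqrt\beta.$$

After rescaling $x$ and $w$, we may assume throughout Section 3 that $\lambda_1=1$, $a=1-\beta$ and $b=\beta$.

Write $w=\rho u$ with $|u|=1$, and let $\Pi_u$ be the projection onto $u^\perp$. Define

$$s=\sin\angle(u,v_1),\quad q=u^TCu,\quad y=x^Tu,\quad\Gamma=I-C,$$

$$H=\frac1{(1-\xi)\rho^2},\quad h=\xi H,\quad\phi=\phi(y)=\frac y{(1-\beta)y^2+\beta},\quad d=h\phi x.$$

A subscript $+$ denotes the value after one step. Then (2) becomes

$$u_+=\frac{u+d}L,\qquad\rho_+=(1-\xi)L\rho,\qquad L=|u+d|\ge1+hy\phi\ge1.$$

The quantities $u_+-u$, $\log L$ and $1-L^{-1}$ are $O(|d|)$, and

$$u_+-u=\Pi_ud+O(|d|^2),\qquad\log L=hy\phi+O(|d|^2).\tag{4}$$

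Gaussian regression gives $x=yCu/q+C^{1/2}g$. Here $y\sim N(0,q)$, and $g$ is an independent standard Gaussian vector in the hyperplane $\mathcal E_u=C^{-1/2}u^\perp$. Hence

$$C^{-1/2}\Pi_ux=g+y\ell,\qquad\ell=\ell(u)=C^{-1/2}\Pi_uCu/q.\tag{5}$$

We have $(1-\lambda_2)s^2\le1-q\le s^2$, $\Pi_uCu=-\Gamma u+O(s^2)$ and $\ell=O(s)$.

The letters $c,K$ denote positive constants independent of $\xi$, $\beta$ and $w$. We write $\mathcal O(Y)$ for a quantity bounded by $K(1+|x|)^KY$. With $\Omega=1+(|y|+\epsilon)^{-1}$,

$$y\phi,\ y^2\phi'=\mathcal O(1),\qquad\phi,\ y\phi'=\mathcal O(\Omega),\qquad\phi'=\mathcal O(\Omega^2),\qquad y\phi\ge\min(y^2,1).$$

Integration in $y$ gives

$$E\,\mathcal O(\Omega^j)=O(\epsilon^{1-j})\quad(j\ge2),\qquad E\,\mathcal O(\Omega^j)=O(1)\quad(0\le j<1).\tag{6}$$

Since $\log^2L\le K|d|^{1/2}$, it follows that

$$E\log^2L\le K(1+H).\tag{7}$$

Finally, let $m(q)=E[y\phi]$. On $[\lambda_n,1]$ this function is Lipschitz and lies between two positive constants, uniformly in $\beta$. We have $Ed=hm(q)Cu/q$. For $\beta>0$, integration by parts gives $E\phi'=m(q)/q$, and the interval $\epsilon\le y\le2\epsilon$ shows that $E\phi^2\ge c/\epsilon$.

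### 3.2. Boundedness

**Lemma 2.** There is a constant $M>2/m(1)$ such that, for every $H_0>0$,

$$\langle H^2\rangle\le K,\qquad\langle H1_{H>M}\rangle\le K2^{-1/\xi},\qquad\langle1_{H<H_0}\rangle\le K\sqrt{H_0}.$$

Moreover, $EH(k)$ is bounded in $k$, locally uniformly in $w(0)$.

**Proof.** Let $V=(2H/M)^{1/\xi}$. Bernoulli's inequality gives

$$(V_+/V)^2=\big((1-\xi)L\big)^{-4/\xi}\le\frac{256}{1+4H\min(y^2,1)}.$$

Choose $M$ so large that the right side has mean at most $1/4$ whenever $H\ge M/2$. Then $EV_+^2\le V^2/4+256$ and $EV_+\le V/2+16$. Thus $EV(k)^2$ is bounded, and Lemma 1 gives $\langle V\rangle\le32$. This proves all the assertions except the one involving $H_0$.

Now take $V=\log(1+H_0\rho^2)$ and $\omega=H_0\rho^2/(1+H_0\rho^2)$. Then

$$e^{V_+-V}\le(1-\xi\omega)\big(1+\omega(2hy\phi+|d|^2)\big).$$

We have $|d|\le h(K|g|/|y|+\mathcal O(1))$, and $E\log(1+t^2/y^2)\le Kt$ for $t\ge0$. Therefore

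$$\mathcal DV\le-\xi\omega+Kh\sqrt\omega\le-\xi\omega+K\xi\sqrt{H_0H}.$$

Lemma 1 applies by (7), so $\langle\omega\rangle\le K\sqrt{H_0}$. Finally, $\omega\ge1/2$ when $H<H_0$. □

Call a state *regular* if $H\le M$. On the other states, every drift used below is at most $KH\log(1/\xi)$ in absolute value. By Lemma 2 those states contribute $o(\xi)$ to its upper mean, so it suffices to estimate drifts at regular states. We also fix $H_0$ so that $\langle1_{H<H_0}\rangle\le1/2$.

### 3.3. Accuracy

We say that a sequence of states *tends to equilibrium* if $s\to0$ and $Hm(1)\to1$.

**Lemma 3.** If $\beta/\xi^2\to\infty$, then for every $\nu>0$,

$$\big\langle1_{s+|Hm(1)-1|>\nu}\big\rangle\to0.$$

**Proof.** Let $R\ge1$ be a constant, and put

$$u_1=v_1^Tu,\qquad\tau^2=R\xi/\epsilon\to0,\qquad N=u_1^2+\tau^2,\qquad F=\tfrac12\log N.$$

The $j$-th derivative of $F$ in $u_1$ is $O(\tau^{-j})$. The variable $v_1^T\Pi_ud$ has mean $hm(q)u_1(1-q)/q$. Since $|\Pi_uv_1|=s$, its second moment lies between two constant multiples of $h^2s^2/\epsilon$.

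Expand $F$ to second order using (4). At regular states the error has mean

$$O(E|d|^2/\tau+E|d|^3/\tau^3)=O(\xi\tau).$$

As $F'=u_1/N$ and $F''=(\tau^2-u_1^2)/N^2$, we obtain

$$\mathcal DF\ge\xi s^2\left[cH\frac{u_1^2}N+\frac{cH^2}R\frac{\tau^4}{N^2}-\frac{KH^2}R\frac{u_1^2}N\right]-o(\xi).$$

Choose $R$ so that half of the first term absorbs the last. One of $u_1^2/N$ and $\tau^2/N$ is at least $1/2$, so $\mathcal DF\ge c\xi H^2s^2-o(\xi)$. Lemma 1, applied to a constant minus $F$, gives

$$\langle H^2s^21_{H\le M}\rangle\to0.\tag{8}$$

Next let $t=\log(Hm(1))$ and $V=\sqrt{1+t^2}$. At regular states, (4) and (6) give

$$\mathcal DV=2\xi\frac tV\big(1-Hm(q)\big)+O(\xi^2/\epsilon)\le-2\xi\frac{t(e^t-1)}V+K\xi Hs+o(\xi).$$

By (8) and Lemmas 1 and 2, $\langle1_{|t|>\nu}\rangle\to0$ for every $\nu>0$. Together with (8), this proves the lemma. □

**Theorem 1.**

1) If $\beta/\xi^2\to\infty$, then $\langle s^2\rangle\to0$.

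2) If $\beta/\xi^2$ is bounded, there is $c>0$ such that, for small $\xi$ and every $w(0)$, almost surely,

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\sin^2\angle(w(j),v_1)\ge c.$$

**Proof.** Part 1 follows from Lemma 3.

For part 2, take a smooth function $V(u)\in[0,1]$ that is $0$ for $s\le1/2$ and $1$ for $s\ge1/\sqrt2$. At regular states, the quantities $\Pr(|y|\le\xi)$, $E[d;|y|>\xi]$ and $E[|d|^2;|y|>\xi]$ are all $O(\xi)$. Taylor's formula therefore gives $\mathcal DV\ge-K\xi$.

Suppose that $s\le1/2$, so that $V_+-V\ge0$, and that $H_0\le H\le M$. Consider the event that $\xi\le y\le2\xi$ and $|g|$ exceeds a large constant. It has probability at least $c\xi$. On it $h\phi\ge c$, because $\beta=O(\xi^2)$. Since

$$\tan\angle(u,u_+)=\frac{h\phi\,|\Pi_ux|}{1+hy\phi},$$

this angle lies between $75^\circ$ and $90^\circ$. Hence $V_+=1$ on this event. Altogether,

$$\mathcal DV\ge c\xi-c\xi1_{H<H_0}-K\xi1_{s>1/2}-K1_{H>M}.$$

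Lemma 1, applied to $1-V$, and Lemma 2 show that $\langle-1_{s>1/2}\rangle$ is at most a negative constant. □

### 3.4. Comparison of Two Runs

A *gauge* is a continuous function $\Phi(w,\delta)$ of two nonzero vectors such that $\Phi-\log(|\delta|/|w|)$ depends only on their directions. For the gauges used below, this difference is $O(\log(1/\xi))$. With $T_x'$ the Jacobian of $T_x$, define

$$D(w,\delta)=E\,\Phi\big(T_xw,T_x'(w)\delta\big)-\Phi(w,\delta),\qquad\overline D=\sup_\delta D,\qquad\underline D=\inf_\delta D.$$

**Lemma 4.** Fix $\xi$, $\beta$ and a gauge. If $\langle-\underline D\rangle<0$, the algorithm is sensitive. If $\langle\overline D\rangle<0$, it forgets its initial value.

**Proof.** Each of the vectors $\pm\tilde w_+-w_+$ equals $(1-\xi)(\pm\tilde w-w)$ plus a multiple of $x$. Its length is therefore at least

$$\tfrac12|\pm\tilde w-w|\sin\angle(\pm\tilde w-w,x).$$

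In particular, a positive distance almost surely stays positive.

Let $\delta$ be the shorter of $\pm\tilde w-w$, and let $\Delta$ be the one-step increment of $\Phi(w,\delta)$. If the distance is at most $1/2$, subtracting the two fractions in (2) gives

$$|\delta_+|\le|\delta|\big[1+\mathcal O(h)(1+y^{-2})(1+\tilde y^{-2})\big],\qquad\tilde y=x^T\tilde w/|\tilde w|.$$

The logarithms of the two sines, of $|y|$ and of $|\tilde y|$ have bounded second moments. With (7), this gives

$$(E\Delta^2)^{1/2}\le K\sqrt{1+H}+2\sup\big|\Phi-\log(|\delta|/|w|)\big|.\tag{9}$$

By Fatou's lemma the same bound holds for the linearized increment, and hence for $|D|$.

Let $e_r(w)$ be the supremum of $|E\Delta-D(w,\delta)|$ over pairs at distance in $(0,r]$. For almost every $x$, the map $T_x$ is smooth near a given $w$, and its Jacobian does not annihilate a given direction. By (9) and compactness, $e_r\to0$ uniformly on compact sets as $r\to0$. Lemma 2 and (9) then give $\langle e_r\rangle\to0$.

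Sum $\Delta$ minus its conditional mean over the times at which the distance lies in $(0,r]$. The resulting martingale satisfies (3), and so it is almost surely $o(k)$.

*Sensitivity.* Choose $r$ with $\langle e_r-\underline D\rangle<0$. On the event that the distance is eventually at most $r$, the gauge almost surely tends to $+\infty$. But it is bounded above on that event. So the event has probability zero.

*Forgetting.* Choose $r,c>0$ with $\langle\overline D+e_r\rangle<-2c$. Up to the first time the distance exceeds $r$,

$$\Phi(k)\le\Phi(0)-ck+\Xi,$$

where $\Xi$ is bounded in probability uniformly for $1/2<|w(0)|<2$. Hence there is $r'>0$ such that every pair in the open set

$$U=\{1/2<|w|<2,\ \operatorname{dist}(w,\tilde w)<r'\}$$

merges exponentially with probability at least $1/2$.

Given any pair, choose a unit vector $x$ orthogonal to neither member, and apply $T_x$ repeatedly. The component $w^\perp$ orthogonal to $x$ decays geometrically, and $t=|x^Tw|$ obeys

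$$t_+=t\left(1-\xi+\frac\xi{t^2+\beta|w^\perp|^2}\right).$$

Eventually $t$ increases whenever $t\le1/2$. Also $t/2\le t_+\le(1-\xi)t+\xi/t$. So $t$ stays in a compact subset of $(0,\infty)$. For $t\ne1$, the number $(1-\xi)t+\xi/t$ lies strictly between $t$ and $1/t$, and it follows that $t\to1$. Each member thus tends to $x$ or $-x$, and the pair enters $U$.

The same happens for nearby pairs and nearby inputs. The probability of exponential merging is therefore bounded below on each compact set of pairs. By Lemma 2, the pair almost surely visits one fixed compact set infinitely often. Lévy's zero-one law finishes the proof. □

We next compute the Jacobian. Write a tangent vector as $\delta=\rho(\zeta u+p)$ with $p\perp u$.

**Lemma 5.** Put

$$\sigma=\frac{h(\phi'x^Tp-2\phi\zeta)}{1+hy\phi},\qquad\hat p=p+\sigma\Pi_ux,\qquad\hat\zeta=\zeta+\sigma y.$$

Then

$$p_+=L^{-1}\Pi_{u_+}\hat p,\qquad\zeta_+=\hat\zeta+L^{-1}u_+^T\hat p.\tag{10}$$

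For $0<\eta\le1$, it follows that

$$|p_+|+\eta|\zeta_+|\ge\frac{|\hat p|+\eta|\hat\zeta|}{2L^2},\qquad|p_+-\hat p|+|\zeta_+-\hat\zeta|\le K|d||\hat p|.\tag{11}$$

**Proof.** Differentiating (2) gives

$$L\,T_x'(w)\delta/\rho_+=\zeta u+p+h(\phi'x^Tp-\phi\zeta)x=\zeta Lu_++p+\sigma(1+hy\phi)x.$$

Now $(1+hy\phi)x=yLu_++\Pi_ux$, which gives (10). The estimates follow from $\hat p\perp u$, $u^Tu_+\ge1/L$ and (4). □

We also need a fact about angles. Let $X=(g,0)+yX^1\in\mathbb R^{n+1}$, where $X^1$ is deterministic and bounded. Let $\chi$ be the sine of the angle between $X$ and a fixed nonzero vector. Then

$$E[\log^2\chi\mid y]\le K(1+y^2).\tag{12}$$

Indeed, since $n\ge3$, some unit vector $e\in\mathcal E_u\times\{0\}$ is orthogonal to the fixed vector. Then $\chi\ge|e^TX|/|X|$, and $e^TX$ is conditionally Gaussian with variance one.

### 3.5. Forgetting the Initial Value

For $\beta>0$, define

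$$\theta=\frac{\sqrt{2\pi}}{16}\frac\xi{\beta^{3/2}},$$

$$\overline\Lambda=\theta\big[(n-1)\lambda_2^2-4\lambda_n^2\big]-(1-\lambda_2),\qquad\underline\Lambda=\theta(n-5)\lambda_n^2-(1-\lambda_n).$$

We represent a tangent vector by

$$Z=(P,Q,z)=\big(C^{-1/2}p,\ \zeta C^{-1/2}Bu,\ \eta\zeta\big)$$

with one of two choices:

- **(A)** $\eta=1$ and $B=0$, in which case the component $Q$ is omitted.
- **(B)** $\eta=\epsilon$ and $B=2\Gamma(2I+\alpha C)^{-1}$, where $\alpha=2(n-5)\lambda_n\theta$ and $n\ge6$.

In both cases $0\preceq B\preceq(1-\lambda_n)I$. The component $Q$ will compensate for the effect of a change of length on the direction.

**Lemma 6.** Suppose that $\beta/\xi\to\infty$. Let $\Phi=G(Z)$, where $G$ is a fixed function, smooth away from zero, with $G(tZ)=G(Z)+\log t$ for $t>0$. Then $|D|\le K\xi(1+\theta)$ at regular states. Along states tending to equilibrium, uniformly in $\delta$,

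$$\frac D\xi=G'(Z)[Y]+\theta\,EG''(Z)[Y_1,Y_1]+2\theta\epsilon^2\zeta^2\,EG''(Z)[Y_2,Y_2]+o(1+\theta),\tag{13}$$

where

$$Y=\big(-\Gamma P+2\zeta C^{-1/2}\Gamma u,\ -(2I+\Gamma)Q,\ -2z\big),$$

$$Y_1=(g^TCP)(g,0,0),\qquad Y_2=(-2g,Bg,0).$$

**Proof.** By homogeneity, take $|Z|=1$. Then $|p|\le1$, $|\zeta|\le1/\epsilon$ and $|\zeta|s\le K(1+\theta)$. Note that $\Omega\le2/\epsilon$ and $\xi/\epsilon^2\to0$.

*First moments.* By (4) and (10), the following hold up to errors $\mathcal O(\xi^2\Omega^2/\epsilon)$:

$$\begin{aligned}p_+-p&=h(\phi'x^Tp-2\phi\zeta)\Pi_ux-hy\phi\,p-h\phi(x^Tp)u,\\\zeta_+-\zeta&=h(y\phi'+\phi)x^Tp-2hy\phi\,\zeta,\\Q_+-Q&=C^{-1/2}B\big[(\zeta_+-\zeta)u+\zeta h\phi\,\Pi_ux\big].\end{aligned}\tag{14}$$

By (6), the errors have mean $O(\xi^2/\epsilon^2)=o(\xi)$. By (5),

$$E[\phi'(x^Tp)\Pi_ux]=\frac{m(q)}qCp+O(s),\qquad E[\phi\,\Pi_ux]=-\frac{m(q)}q\Gamma u+O(s^2),$$

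while $E[\phi\,x^Tp]$ and $E[y\phi'x^Tp]$ are $O(s)$. Hence $E(Z_+-Z)=O(\xi(1+\theta))$. Along states tending to equilibrium, this mean is $\xi Y+o(\xi(1+\theta))$.

*Second moments.* Equations (5) and (14) also give

$$Z_+-Z=h\phi'Y_1+h\phi\zeta Y_2+\mathcal O(\xi/\epsilon).$$

The first two terms have second moments $O(\xi\theta)$. They are uncorrelated, because $\phi\phi'$ is odd. The last term has second moment $o(\xi)$. If $\beta$ stays away from zero, all these contributions are $o(\xi)$, and $\theta\to0$. If $\beta\to0$, then $m(1)\to1$, and substituting $y=\epsilon t$ gives, as $q\to1$,

$$\epsilon^3E\phi'^2\to\frac1{\sqrt{2\pi}}\int\frac{(1-t^2)^2}{(1+t^2)^4}\,dt=\frac{\sqrt{2\pi}}8,$$

$$\epsilon E\phi^2\to\frac1{\sqrt{2\pi}}\int\frac{t^2}{(1+t^2)^2}\,dt=\frac{\sqrt{2\pi}}4.$$

These limits give the coefficients in (13).

*Taylor remainder.* By linearity in $(p,\zeta)$, the same estimates give

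$$Z_+-Z=(|p|+\epsilon|\zeta|)\,\mathcal O(\xi\Omega/\epsilon).$$

If $|Z_+-Z|\le1/2$, the remainder is $O(|Z_+-Z|^3)$. Otherwise $(|p|+\epsilon|\zeta|)^{-1}=\mathcal O(1)$. The passage from $(p,\zeta)$ to $(\hat p,\hat\zeta)$ adds a multiple of $X=(g+y\ell,\eta y)$ to $(P,z)$. So (11) gives $|Z_+|^{-1}=\mathcal O(1/\chi)$, where $\chi$ is the sine of the angle between these two vectors.

In both cases the remainder is $|Z_+-Z|^3\,\mathcal O(1-\log\chi)$. By (6) and (12), its mean is $O(\xi^3/\epsilon^5)=o(\xi\theta)$. □

An upper or lower bound for (13) that holds along all sequences tending to equilibrium also holds, with an arbitrarily small loss, on a fixed neighborhood of equilibrium. By Lemma 3 and the bound $|D|\le K\xi(1+\theta)$, it passes to upper means with an error $o(\xi(1+\theta))$.

**Theorem 2.** If $\theta$ is bounded and $\limsup\overline\Lambda<0$, then the algorithm forgets its initial value for small $\xi$.

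**Proof.** Boundedness of $\theta$ implies $\beta/\xi\to\infty$. Use choice (A). Take a smooth $F$ with $F(t)=0$ for $t\le-R$, $F(t)=t$ for $t\ge R$, and $0\le F''\le1/R$. The function

$$G=\log|z|+F(\log|P|-\log|z|)$$

extends smoothly to all $(P,z)\ne0$. Along states tending to equilibrium, the terms of (13) containing $\zeta\Gamma u$ and $Y_2$ tend to zero.

Let $e=P/|P|\in\mathcal E_u$, and let $e^*$ be the projection of $Ce$ onto $\mathcal E_u$. Gaussian moments give

$$E(g^TCe)^2|g|^2=(n+1)|e^*|^2,\qquad E(g^TCe)^2(g^Te)^2=|e^*|^2+2(e^TCe)^2.$$

For the function $\log|P|$, the remaining terms of (13) therefore equal

$$-e^T\Gamma e+\theta\big[(n-1)|e^*|^2-4(e^TCe)^2\big].$$

This is at most $\overline\Lambda+o(1)$, since $v_1^Te\to0$. For $\log|z|$ they equal $-2$. As $0\le F'\le1$, the chain rule gives

$$D/\xi\le\max(\overline\Lambda,-2)+3\theta/R+o(1).$$

For large $R$ we obtain $\langle\overline D\rangle<0$, and Lemma 4 applies. □

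### 3.6. The Lower Bound

When $\beta=O(\xi)$, a single sample with $|y|\asymp\sqrt\xi$ changes a tangent vector by an amount comparable to its length. Lemma 6 must then be replaced.

Suppose that $\beta/\xi\to\gamma^2$ with $0\le\gamma<\infty$. Fix $0<\mu\le1$ and $R\ge0$, and put

$$\eta=\sqrt\xi/\mu,\quad z=\eta\zeta,\quad P=C^{-1/2}p,\quad S=P-Rz\ell,\quad\Phi=\log|(S,z)|.\tag{15}$$

For $|(S,z)|=1$, define

$$f(t)=\frac t{t^2+\gamma^2},\qquad\omega=g^TS+i\sqrt{|g|^2-(g^TS)^2},$$

$$J=E\int\log\big|1+H\big(f'(t)\,g^TCP-2\mu zf(t)\big)\omega\big|\,dt.$$

Integrals over $\mathbb R$ are limits over symmetric intervals.

**Lemma 7.** For the gauge (15), $D\ge-K\sqrt\xi$ at regular states. Along regular states and unit vectors $(S,z)$ for which $u,H,S,z$ converge,

$$\liminf\frac D{\sqrt\xi}\ge\frac J{\sqrt{2\pi q}}-2\mu Hz\,S^T\ell,\tag{16}$$

where the right side is evaluated at the limits.

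**Proof.** Let $Z=(S,z)$ be a unit vector. Form $\hat Z$ from $(\hat p,\hat\zeta)$ in the same way, using the old $u$. Then

$$\hat Z=Z+\sigma X,\qquad X=(g,0)+y\big((1-R\eta)\ell,\eta\big).$$

By (11) and the smoothness of $\ell$, we have $|Z_+-\hat Z|\le K|d||\hat Z|$ and $|Z_+|\ge cL^{-2}|\hat Z|$. Hence

$$\log|Z_+|\ge\log|\hat Z|-K|d|^{3/4}.$$

By (6), the last term has mean $O(\xi^{3/4})$.

Let $\chi=\sin\angle(Z,X)$. Then

$$\log|\hat Z|\ge\log\chi,\qquad\log|\hat Z|\ge\sigma Z^TX-K\sigma^2|X|^2(1-\log\chi).\tag{17}$$

The second inequality follows from Taylor's formula if $|\sigma X|\le1/2$, and from the first otherwise.

Fix $N\ge1$. On $|y|>N\sqrt\xi$, use the second inequality. There $\sigma=\mathcal O(\sqrt\xi/|y|)$, so the quadratic term contributes $O(\sqrt\xi/N)$ by (12). The part of the linear term containing $\phi'$ also contributes $O(\sqrt\xi/N)$. In the part containing $\zeta$, the vector $g$ has mean zero and $y\phi\to1$. This part contributes $\sqrt\xi\,(-2\mu HzS^T\ell+o(1))$.

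On $|y|\le N\sqrt\xi$, the first inequality gives a contribution of at least $-KN\sqrt\xi$. Taking $N=1$ proves $D\ge-K\sqrt\xi$.

For (16), put $y=\sqrt\xi\,t$ in this region. Then $\xi\phi'\to f'(t)$ and $\sqrt\xi\,\phi\to f(t)$ for $t\ne0$. The minorant $\log\chi$ is uniformly integrable, so Fatou's lemma yields the part of $J/\sqrt{2\pi q}$ over $[-N,N]$. By (17), the sum of the limiting integrands at $t$ and $-t$ is at least $-(1+t^2)^{-1}$ times an integrable function of $g$. We may therefore let $N\to\infty$. □

**Lemma 8.**

1) If $\gamma=0$ and $H\le M$, then $J\ge cH(|P|^{1/2}+\mu|z|)$, with $c$ independent of $R$.

2) There is an absolute constant $n_0\ge6$ with the following property. If $n\ge n_0$, $\gamma>0$, $u=\pm v_1$ and $H=1$, then $\inf_{|(S,z)|=1}J>0$ for all small $\mu$.

**Proof.** We use the elementary identity

$$\int\log\left|\frac{t-t_0}t\right|dt=\pi|\operatorname{Im}t_0|.\tag{18}$$

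Put $\chi=\operatorname{Im}\omega/|\omega|$.

1) The integrand of $J$ is $\log|(t-t_1)(t-t_2)/t^2|$, where

$$t_1+t_2=2H\mu z\omega,\qquad t_1t_2=-H(g^TCP)\omega.$$

Let $\Sigma=|\operatorname{Im}t_1|+|\operatorname{Im}t_2|$ and $t_*=\max(|t_1|,|t_2|)$. Taking imaginary parts gives $\chi|t_1+t_2|\le\Sigma$ and $\chi|t_1t_2|\le t_*\Sigma$. Since $t_*^2\le t_*|t_1+t_2|+|t_1t_2|$, we get

$$\Sigma\ge\tfrac12\chi t_*\ge\tfrac12\chi\max\big(|t_1t_2|^{1/2},\tfrac12|t_1+t_2|\big).$$

With probability at least $1/2$ we have simultaneously $\chi\ge c$, $|g|\ge c$ and $|g^TCP|\ge c|P|$. Since $J=\pi E\Sigma$ by (18), the claim follows.

2) Here $\ell=0$ and $S=P$. Regard $J$ as a function $J(P,z')$ of $P$ and $z'=\mu z$, for $|P|\le1$ and $|z'|\le1$. It is lower semicontinuous, by the Fatou argument of Lemma 7.

Near the origin, expand the integrand to second order. The linear term integrates to zero, since $\int f'=\int f=0$. The cubic remainder is integrable by (12) and (17). As $-\operatorname{Re}\omega^2=|g|^2-2(g^TP)^2$ and $\int ff'=0$, we get $J\ge c(|P|^2+z'^2)$ near the origin. By compactness, it now suffices to prove $J(P,0)>0$ for $0<|P|\le1$.

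Let $\psi(t)=(1-t^2)/(1+t^2)^2$, and define

$$F(\nu,\kappa)=\frac12\int\log(1+2\kappa\nu\psi+\nu^2\psi^2)\,dt,\qquad|\kappa|\le1.$$

Then $J(P,0)=\gamma EF(\nu,\kappa)$, with $\nu=|g|\,g^TCP/\gamma^2$ and $\kappa=g^TP/|g|$.

Identity (18) gives $F(\nu,\pm1)\ge-4\pi$. For $|\nu|\le1/2$, the inequality $\log(1+t)\ge t-t^2$ gives $F(\nu,\pm1)\ge-\pi\nu^2/4$. Also, $F(\nu,0)$ is at least an absolute multiple of $\min(\nu^2,1)$. Hence $F(\nu,\pm1)\ge-K_0F(\nu,0)$ for an absolute constant $K_0$. Concavity in $\kappa$ now gives

$$F(\nu,\kappa)\ge\big(1-(1+K_0)|\kappa|\big)F(\nu,0).$$

Condition on $|g|$, and put $U=\nu^2/E\nu^2$. Then $EU=1$, $EU^2\le3$ and $E\kappa^2\le1/(n-1)$. The quantity $F(\nu,0)$ is an increasing concave function of $U$ that vanishes at zero. Divided by its value at $U=1$, it lies between $\min(1,U)$ and $1+U$. Finally,

$$E\min(1,U)\ge E\left(\frac{2U}3-\frac{U^2}9\right)\ge\frac13,\qquad E(1+U)|\kappa|\le\sqrt{\frac6{n-1}}.$$

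So $J(P,0)>0$ as soon as $n-1>54(1+K_0)^2$. □

**Theorem 3.** The algorithm is sensitive for small $\xi$ in each of the following cases:

1) $n\ge6$, $\beta/\xi\to\infty$ and $\liminf\underline\Lambda>0$;

2) $n\ge n_0$ and $\beta/\xi$ has a finite positive limit;

3) $n\ge3$ and $\beta/\xi\to0$, including $\beta=0$.

**Proof.** By Lemma 4, it suffices to find a gauge with $\langle-\underline D\rangle<0$.

*Case 1.* The hypothesis gives $\theta\ge c$ and $\underline\Lambda\ge c\theta$. Apply Lemma 6 with choice (B) and

$$G=\tfrac12\log\big(|S|^2+\mu^2|Q|^2+\mu^2z^2\big),\qquad S=P+Q,\quad0<\mu\le1.$$

Scale the tangent vector so that $G=0$. We bound the three terms of (13).

The definition of $B$ gives $2\zeta C^{-1/2}\Gamma u=(2I+\alpha C)Q$. So the first two components of $Y$ sum to $-\Gamma S+\alpha CQ$, and

$$G'[Y]\ge-(1-\lambda_n)|S|^2+\alpha S^TCQ-3\mu^2(|Q|^2+z^2).$$

Since $|S|\le1$ and $CP$ is within $o(1)$ of $\mathcal E_u$,

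$$EG''[Y_1,Y_1]=E(g^TCP)^2\big(|g|^2-2(g^TS)^2\big)\ge(n-5)|CP|^2-o(1).$$

The covariance of $((B-2I)g,\mu Bg)$ has $n-1$ nonzero eigenvalues, all in $[(1+\lambda_n)^2,4]$. The quantity $EG''[Y_2,Y_2]$ is at least their sum minus twice the largest. Thus

$$EG''[Y_2,Y_2]\ge(n-2)(1+\lambda_n)^2-4\ge8\lambda_n.$$

Put $W=CP-\lambda_nS$. Completing the square gives

$$2\lambda_nS^TCQ+|CP|^2=2\lambda_nS^TCS-\lambda_n^2|S|^2+|W|^2\ge\lambda_n^2|S|^2+|W|^2.$$

Since $\alpha=2(n-5)\lambda_n\theta$, these estimates combine to give

$$D/\xi\ge\underline\Lambda|S|^2+c\theta(|W|^2+z^2)-3\mu^2(|Q|^2+z^2)-o(\theta).$$

Now $|S|^2=1-\mu^2(|Q|^2+z^2)$ and $|Q|^2\le K(1+|W|^2)$, with constants independent of $\mu$. For small $\mu$, it follows that

$$D/\xi\ge\underline\Lambda-K\mu^2\theta-o(\theta)\ge c\theta$$

along states tending to equilibrium. Hence $\langle-\underline D\rangle<0$.

*Case 2.* Use (15) with $R=0$ and $\mu$ from part 2 of Lemma 8. By Lemma 7, $D\ge c\sqrt\xi$ near equilibrium and $D\ge-K\sqrt\xi$ at all regular states. Lemma 3 gives $\langle-\underline D\rangle<0$.

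*Case 3.* Here the algorithm need not be near equilibrium. Use (15) with $\mu=1$. For $|(S,z)|=1$,

$$zS^T\ell=zP^T\ell-R|z\ell|^2\le\min\left(|\ell|,\frac{|P|^2}{4R}\right)\le KR^{-1/4}|P|^{1/2}.$$

By part 1 of Lemma 8, we can choose $R$ so that the right side of (16) is at least $cH(|P|^{1/2}+|z|)$. The last factor is bounded below on the unit sphere. A subsequence argument now gives $D\ge\sqrt\xi\,(cH-o(1))$ uniformly over regular states. Since $\langle1_{H<H_0}\rangle\le1/2$, we again have $\langle-\underline D\rangle<0$. □

**Theorem 4.** Let $n\ge6$ and $0<\varepsilon<1$. With the normalization $\lambda_1=1$, put

$$\underline\beta=\left(\frac{\sqrt{2\pi}}{16}\frac{(n-5)\lambda_n^2}{1-\lambda_n}\,\xi\right)^{2/3},\qquad\overline\beta=\left(\frac{\sqrt{2\pi}}{16}\frac{(n-1)\lambda_2^2-4\lambda_n^2}{1-\lambda_2}\,\xi\right)^{2/3}.$$

There are $\xi_0>0$ and $R>1$, depending only on $C$ and $\varepsilon$, such that the following hold for $\xi<\xi_0$.

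1) If $\beta\ge(1+\varepsilon)\overline\beta$, the algorithm forgets its initial value.

2) If $0\le\beta\le(1-\varepsilon)\underline\beta$, and either $n\ge n_0$ or $\beta\notin[\xi/R,R\xi]$, the algorithm is sensitive.

If $\lambda_2=\lambda_n$, then $\underline\beta=\overline\beta$.

**Proof.** A sequence of counterexamples to part 1 with $\xi\to0$ would contradict Theorem 2.

If part 2 failed, there would be counterexamples with $\xi\to0$ and $R\to\infty$. Pass to a subsequence along which $\beta/\xi$ converges in $[0,\infty]$. For $n<n_0$ the limit must be $0$ or $\infty$. In every case this contradicts Theorem 3. □

## 4. An Example and the Choice of $a,b$

Suppose that $\lambda_2=\dots=\lambda_n$, and return to the original scale. Near the threshold $\beta\sim b/(a\lambda_1)$, so Theorem 4 gives (1).

The assumption $n\ge6$ is necessary for a transition at this scale. For $3\le n\le5$, such a matrix has $\overline\Lambda\le-(1-\lambda_2/\lambda_1)$ for every $\theta$. By Theorem 2, the algorithm then forgets its initial value for small $\xi$ whenever $\beta\ge c\xi^{2/3}$, however small the fixed constant $c>0$ is.

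The test matrix in Section 4.1 of [6] is of this type, in the first dimension where the transition occurs. To the printed precision it equals $I+0.778753\,v_1v_1^T$, with $n=6$. For Gaussian samples with this covariance, (1) reads

$$b/a\approx0.416\,\xi^{2/3}\qquad(\xi\to0).$$

Table 1 lists the behavior of (2) for this covariance as $\xi\to0$. The DDT system converges in every row.

**Table 1.** Behavior of the stochastic algorithm for the test matrix of [6].

| $b/a$ | Time-averaged angular error | Two runs on the same data |
|---|---|---|
| $0$ or $\xi^2$ | bounded below | do not merge |
| $\xi^{3/2}$ | tends to $0$ | do not merge |
| $0.41\,\xi^{2/3}$ | tends to $0$ | do not merge |
| $0.42\,\xi^{2/3}$ | tends to $0$ | merge exponentially |
| any positive constant | tends to $0$ | merge exponentially |

## 5. Conclusion

For positive definite $C$, the coefficient $b$ can be removed from the GALR DDT system by a change of variables. It cannot be removed from the stochastic algorithm. For Gaussian data and small $\xi$, accuracy requires exactly $b/a\gg\xi^2$. In dimensions $n\ge n_0$, forgetting the initial value requires $b/a$ to be at least of order $\xi^{2/3}$, and the constant is sharp when the nonleading eigenvalues are equal. For $6\le n<n_0$, the same lower bound holds outside the window $b/a\asymp\xi$. We have not decided that window or optimized $n_0$, and the exact constant for unequal nonleading eigenvalues remains open.
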